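# Convergence of the Conditional Error Probability in k-NN Discrimination with Fixed k: A Criterion in Separable Metric Spaces and a Distribution-Free Rate in $\mathbb R^d$

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $L_n$ be the conditional error probability of the $k$-nearest neighbour rule, with $k$ fixed, finitely many classes, and distance ties broken by index. Let $R_n=EL_n$, and let $R$ be the Cover–Hart value. For $k=1$ and two classes in $\mathbb R^d$, Chen and Kong found a condition on the atoms that is equivalent to $L_n\to R$ in probability. We prove that in every separable metric space $L_n-R_n$ converges in $L^2$ to an explicit variable $\Delta$, which vanishes exactly under the multiclass form of their condition. The convergence is almost sure under an integral test whose kernel cannot be reduced in order. Consequently, among complete separable spaces, their condition characterizes almost sure convergence to $R$ for all laws exactly when the Nagata dimension is σ-finite. In $\mathbb R^d$, for every norm and every law,
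$$P\Big(\sup_{n\ge m}|L_n-R_n-\Delta|>t\Big)\le 2e^{-cmt^2},$$
where $c>0$ depends only on $k$ and $d$.

## § 1 Introduction and Results

Let $(\theta,X),(\theta_1,X_1),(\theta_2,X_2),\dots$ be iid in $\Theta\times\mathscr X$, where $\Theta$ is finite and $(\mathscr X,\rho)$ is a separable metric space. Let $Q$ be the law of $X$, and put
$$q(x)=Q\{x\},\qquad \eta_s(x)=P(\theta=s\mid X=x),\qquad p_s(x)=P(\theta=s,X=x).$$
Write $Z_i=(\theta_i,X_i)$ and $\mathcal F_n=\sigma(Z_1,\dots,Z_n)$.

Fix $k\ge1$ and a map $g:\Theta^k\to\Theta$ that always returns one of its arguments, such as a majority vote. Order the indices $j\le n$ by increasing $\rho(x,X_j)$, with the smaller index first in a tie, and let $N_n(x)$ be the list of the first $k$. The decision $\theta'_n$ is $g$ applied to the labels of $N_n(X)$. For a Borel set $A$ put
$$L_n(A)=P(\theta_n'\ne\theta,\ X\in A\mid\mathcal F_n),\qquad L_n=L_n(\mathscr X),\qquad R_n=EL_n .$$
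These quantities are taken to be zero for $n<k$. For $\mathbf s\in\Theta^k$ let
$$\ell(x,\mathbf s)=1-\eta_{g(\mathbf s)}(x),\qquad \bar\ell(x)=\sum_{\mathbf s}\ell(x,\mathbf s)\prod_{j=1}^k\eta_{s_j}(x),\qquad R=\int\bar\ell\,dQ. \tag{1}$$
For an atom $a$ of $Q$, let $\mathbf s_a$ consist of the labels of the first $k$ observations equal to $a$. Define
$$\Delta(A)=\sum_{\text{atoms }a\in A}q(a)\,[\ell(a,\mathbf s_a)-\bar\ell(a)],\qquad \Delta=\Delta(\mathscr X). \tag{2}$$

In $\mathbb R^d$, the convergence $R_n\to R$ goes back to Cover and Hart [2] and holds for every law (Devroye [3]). Wagner [4] proved almost sure convergence of $L_n$ under regularity assumptions, and Fritz [5] and Bai [6] gave exponential bounds. Atoms can prevent convergence to $R$. For $k=1$, two classes, and the Euclidean or maximum norm, Chen and Kong [1] proved that $L_n\to R$ in probability if and only if
$$(p_s(x)-p_{s'}(x))^2\,p_s(x)\,p_{s'}(x)=0\quad\text{for all }x\in\mathscr X,\ s,s'\in\Theta. \tag{3}$$
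Their proof identifies $R+\Delta$ as the limit in probability in that setting, and it gives almost sure convergence when $Q$ is purely atomic.

In metric spaces, Cesari and Colomboni [7] obtained $R_n\to R$ for $k=1$ under a Lebesgue point hypothesis. Pestov [8] characterized the complete separable spaces in which the Cover–Hart inequality holds for all laws. The strong consistency theorems of [9] in $\mathbb R^d$, and of [10] in σ-finite dimensional spaces without ties, require $k\to\infty$. In that regime the vote itself averages out the label noise, which does not happen for fixed $k$.

To state our results, let $u(x,y)$ be the $Q$-mass of the closed ball with centre $x$ and radius $\rho(x,y)$. With $U=\max\{u(x,y),u(x',y)\}$, put
$$J_m(A)=\int_{\mathscr X}\int_A\int_A \frac{e^{-mU/8}}{U}\,Q(dx)\,Q(dx')\,Q(dy).$$
We say that $Q$ has *σ-finite energy* if countably many Borel sets with $J_0(A)<\infty$ cover $Q$-almost all of $\mathscr X$. For $k=1$, $J_0(\mathscr X)$ is within a factor 2 of the expected number of times at which two independent test points both acquire a new nearest neighbour. Also
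$$J_0(A)=\int_0^\infty\!\!\int\Big(\frac{Q\{x\in A:u(x,y)\le t\}}{t}\Big)^2Q(dy)\,dt. \tag{4}$$
Boundedness in $t$ of the inner integral, for $A=\mathscr X$, is used in [11] as a condition for mean square consistency of regression without ties. We need only its integrability.

**Theorem 1.** Let $\mathscr X$ be any separable metric space, and let the law of $(\theta,X)$ be arbitrary.

(a) $L_n-R_n\to\Delta$ in $L^2$, and $\Delta=0$ a.s. if and only if (3) holds. Hence $L_n\to R$ in probability if and only if (3) holds and $R_n\to R$.

(b) For all Borel $A$ and integers $m\ge0$, with $C$ depending only on $k$,
$$E\sup_n\big|L_n(A)-E[L_n(A)\mid\mathcal F_m]\big|^2\le C\,J_m(A).$$

(c) If $Q$ has σ-finite energy, then $L_n-R_n\to\Delta$ a.s.

The space $\mathscr X$ has *σ-finite Nagata dimension* if it is a countable union of closed sets $A$, each admitting an integer $\beta$ and a scale $\delta>0$ with the following property. In any family of closed balls with centres in $A$ and radii less than $\delta$, none containing the centre of another, at most $\beta$ balls have a common point in $\mathscr X$ (see [8, §3]).

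**Corollary 1.** For a complete separable $\mathscr X$, the following are equivalent.

1. $\mathscr X$ has σ-finite Nagata dimension.
2. For all $\Theta,k,g$ and every law, $L_n\to R+\Delta$ a.s.
3. For all $\Theta,k,g$ and every law, (3) is necessary and sufficient for $L_n\to R$ a.s.
4. For $k=1$ and two classes, every law satisfying (3) has $L_n\to R$ in probability.

The implication 4 ⇒ 1 is taken from Pestov's theorem. Our contribution is 1 ⇒ 2, which allows both atoms and ties.

In the setting of [1] we also obtain a rate, uniformly over all laws.

**Theorem 2.** Let $\mathscr X=\mathbb R^d$ with any norm. There is $c=c(k,d)>0$ such that, for every law, every $m\ge1$ and every $t>0$,
$$P\Big(\sup_{n\ge m}|L_n-R_n-\Delta|>t\Big)\le2e^{-cmt^2}.$$

The scale $m^{-1/2}$ cannot be improved in general. Take $k=1$, two classes, $Q$ uniform on a segment, and $\eta_1=1/3$. If $V_j$ are the Voronoi cells, then $L_n=\frac13+\frac13\sum_j\theta_jQ(V_j)$, so $\operatorname{Var}L_n\ge 2/(81n)$.

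**Corollary 2.** In $\mathbb R^d$ with any norm, every law satisfies
$$\limsup_n\sqrt{n/\log\log n}\;|L_n-R_n-\Delta|\le2/\sqrt c\quad\text{a.s.}$$
Condition (3) is equivalent to each of the following: $L_n\to R$ in probability; $L_n\to R$ a.s.; and exponential decay in $m$ of $P(\sup_{n\ge m}|L_n-R|>t)$ for every $t>0$.

For nonatomic laws in $\mathbb R^d$, we claim no priority for almost sure convergence or for exponential decay at a fixed $t$ (see [4–6]). Theorem 2 covers every law, is uniform in time, and has a distribution-free Gaussian exponent.

The last result shows that the kernel $1/U$ in $J_0$ cannot be replaced by a nonincreasing kernel of smaller order. We do not claim that σ-finite energy is necessary for each individual law.

**Theorem 3.** Fix $k$, $\Theta=\{0,1\}$ and $g$. Let $\kappa:(0,1]\to[0,\infty)$ be nonincreasing, with $t\kappa(t)\to0$ as $t\to0$. There is a nonatomic $Q$ on a compact subset of $\ell^2$ with $\iiint\kappa(U)\,dQ^3<\infty$ and the following property. If $\theta$ is independent of $X$ and $P(\theta=1)=1/3$, then $L_n\to R$ in probability, but
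$$\liminf_n L_n=1/3,\qquad\limsup_n L_n=2/3\quad\text{a.s.}$$

## § 2 Proof of the Theorems

Let $f_n(x)$ be $\ell(x,\cdot)$ evaluated at the labels of $N_n(x)$, so that $L_n(A)=\int_Af_n\,dQ$. If fewer than $k$ observations are available, the list contains all of them and $f_n=0$. A superscript $i$, as in $N_n^i$, $f_n^i$, $L_n^i$, means that $Z_i$ is deleted and the other observations keep their indices. For a finite sequence $v$, put
$$\|v\|_V=|v_1|+\sum_n|v_{n+1}-v_n|.$$
Constants $C$ depend only on $k$, or on $k$ and $d$ when $\mathscr X=\mathbb R^d$.

By separability, the support of $Q$ has full measure. At each point of the support, the distance $\rho_n(x)$ to the $k$-th neighbour tends to zero a.s. We shall often use
$$P(\mathrm{Bin}(v-1,u)<k)\le2^{k-1}(1-u/2)^{v-1}\le2^ke^{-vu/2}. \tag{5}$$

**Lemma 1.** $\Delta=0$ a.s. if and only if (3) holds.

*Proof.* We follow the variance argument of [1]. Conditioning on all the $X_i$ shows that the vectors $\mathbf s_a$ are independent, with iid coordinates of law $(\eta_s(a))_s$. Thus $E\Delta=0$ and
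$$\operatorname{Var}\Delta=\sum_aq(a)^2\operatorname{Var}\ell(a,\mathbf s_a).$$
Condition (3) says that at each atom the positive values $\eta_s(a)$ are equal. Since $g$ returns one of its arguments, this makes $\ell(a,\mathbf s_a)$ a.s. constant. Conversely, if $\eta_s(a)>0$, the string $(s,\dots,s)$ has positive probability and gives the value $1-\eta_s(a)$. So constancy implies (3). ∎

**Lemma 2.** For fixed $m$ and $A$, as $n\to\infty$,
$$E[L_n(A)\mid\mathcal F_m]-EL_n(A)\to E[\Delta(A)\mid\mathcal F_m]\quad\text{a.s.}$$

*Proof.* Replace $Z_1,\dots,Z_m$ by independent copies, and mark the resulting quantities with a tilde. If $x$ is in the support and is not an atom, then a.s. both lists eventually contain only indices greater than $m$. From then on $f_n(x)=\tilde f_n(x)$. At an atom $a$, eventually $f_n(a)=\ell(a,\mathbf s_a)$, and likewise for $\tilde f_n(a)$.

By Fubini's theorem and bounded convergence, $L_n(A)-\tilde L_n(A)\to\Delta(A)-\tilde\Delta(A)$ a.s. The quantities with a tilde are independent of $\mathcal F_m$, so conditional bounded convergence gives the claim. ∎

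The next lemma is a maximal form of the Efron–Stein inequality. It rests on a theorem of Ivanisvili, van Handel and Volberg [12, Theorem 1.2]. For $f$ from $\{-1,1\}^N$ to a normed space and uniform $\varepsilon$, their theorem gives
$$E\|f(\varepsilon)-Ef(\varepsilon)\|^2\le\frac{\pi^2}4\sup_{\xi}E\Big\|\sum_i\xi_iD_if(\varepsilon)\Big\|^2. \tag{6}$$
Here $2D_if(\varepsilon)$ is $f(\varepsilon)$ minus its value with the $i$-th sign reversed. The supremum is over families of independent centred variables $\xi_i$ of variance one, independent of $\varepsilon$.

**Lemma 3.** Let $F=(F_n)$ be a finite sequence of bounded measurable functions of finitely many independent variables $Y_i$. For each $i$, let $F^i$ be such a sequence that does not depend on $Y_i$. Then
$$E\max_n|F_n-EF_n|^2\le4\pi^2\sum_iE\|F-F^i\|_V^2 .$$

*Proof.* We first recall the classical type 2 property of summation. A fixed sequence $v^i$ can be written as
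$$v^i_n=\|v^i\|_V\,E[\sigma_i1\{T_i\le n\}],$$
with a random sign $\sigma_i$ and a random index $T_i$. Take these independent of $\xi$. Apply Jensen's inequality, condition on all $(\sigma_i,T_i)$, order the terms by $T_i$, and apply Doob's inequality. This gives
$$E\max_n\Big|\sum_i\xi_iv^i_n\Big|^2\le4\sum_i\|v^i\|_V^2. \tag{7}$$

Let $Y^{1},Y^{-1}$ be independent copies of $(Y_i)$, and put $f(\varepsilon)=F((Y_i^{\varepsilon_i})_i)$. Then $f(\varepsilon)$ and $f(-\varepsilon)$ are independent copies of $F$. By Jensen's inequality, (6) and (7),
$$E\|F-EF\|_\infty^2\le E\|f(\varepsilon)-f(-\varepsilon)\|_\infty^2\le4E\|f(\varepsilon)-E_\varepsilon f\|_\infty^2\le4\pi^2\sum_iE\|D_if\|_V^2 .$$
Finally, $2D_if$ is a difference of two sequences, each distributed as $F-F^i$. ∎

Let $I_v^i(B)$ be the indicator that fewer than $k$ of the $X_j$ with $j\le v$, $j\ne i$, lie in $B$. Let $M_v^i(x)$ be the number of $n\in(v,2v]$ with $n\in N_n^i(x)$. Neither depends on $Z_i$.

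**Lemma 4.** For all $x$, Borel $B$ and integers $i,v\ge1$,
$$\|I_v^i(B)\,(1+M_v^i(x))\|_2\le Ce^{-vQ(B)/8}.$$

*Proof.* For this proof only, break ties among the distances $\rho(x,X_j)$, $j\ne i$, by iid uniform marks. By Rényi's theorem on relative ranks, the ranks of the successive observations, each among itself and its predecessors, are independent and uniform. If $n\in N_n^i(x)$, this rank is at most $k$. For $n>v$, the latter event has probability at most $k/v$.

Thus $M_v^i(x)$ is bounded by a sum of independent indicators of total mean at most $k$. Hence $Ee^{M_v^i(x)}\le e^{(e-1)k}$ and $\|1+M^i_v(x)\|_4\le C$. Now use Hölder's inequality and (5). ∎

**Lemma 5.** For all $A$, $m\ge 0$ and $N$,
$$\sum_{i>m}E\big\|(L_n(A)-L_n^i(A))_{n\le N}\big\|_V^2\le CJ_m(A).$$

*Proof.* Fix $i$ and $x$, and condition on $X_i=y$. Let $B$ be the closed ball with centre $x$ and radius $\rho(x,y)$. Let $\tau$ be the index of the $k$-th observation in $B$, not counting the $i$-th. Put $d_n(x)=f_n(x)-f_n^i(x)$.

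If $\tau<i$, then $i$ never enters $N_n(x)$, and $d(x)=0$. Suppose $\tau>i$. Then $d_n(x)=0$ for $n<i$. At a time $n>i$, either of the two lists can change only if $n\in N_n^i(x)$.

If this happens at a time $n>\tau$, then $n$ precedes at least one of $k$ earlier observations in $B$. Because ties favour smaller indices, $\rho(x,X_n)<\rho(x,y)$, so $n$ also precedes $i$. After $k$ such times, $i$ has left the list permanently, and $d_n(x)$ remains zero.

Each jump of $d(x)$ has size at most 2. Dividing $(i,\tau]$ into dyadic blocks, we get
$$\|d(x)\|_V\le2(k+1)\sum_{l\ge0}I^i_{2^li}(B)\,\big(1+M^i_{2^li}(x)\big).$$
Put
$$\Gamma(v)^2=\int\Big(\int_Ae^{-vu(x,y)/8}Q(dx)\Big)^2Q(dy).$$
By Lemma 4 and Minkowski's inequality, the square root of the $i$-th term in the lemma is at most $C\sum_l\Gamma(2^li)$. Since $\Gamma$ is nonincreasing and $u(x,y)+u(x',y)\ge U$,
$$\sum_{i>m}\Gamma(2^li)^2\le2^{-l}\int_m^\infty\Gamma(v)^2dv\le8\cdot2^{-l}J_m(A).$$
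Minkowski's inequality in $i$ completes the proof. ∎

**Lemma 6.** If $\mathscr X$ is complete, separable and of σ-finite Nagata dimension, then $Q$ has σ-finite energy and $R_n\to R$.

*Proof.* Take $A,\beta,\delta$ as in the definition. Let $A_\epsilon$ be the set of $x\in A$ whose closed $\delta$-ball has mass greater than $\epsilon$. For $0<t\le\epsilon$ and fixed $y$, put $H=\{x\in A_\epsilon:u(x,y)\le t\}$. Every point of $H$ is at distance less than $\delta$ from $y$.

If $Q(H)>0$, draw $2\beta$ independent points from $Q(\cdot\mid H)$. Call a drawn point $x$ free if its closed ball of radius $\rho(x,y)$ contains none of the other draws. At most $\beta$ points are free, while each is free with probability at least $1-2\beta t/Q(H)$. Hence $Q(H)\le4\beta t$ (compare [10, Lemma 4.6]). By (4),
$$J_0(A_\epsilon)\le16\beta^2\epsilon+1/\epsilon.$$
Countably many sets $A_\epsilon$ cover the support, which proves the first assertion.

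The second is a Lebesgue point argument, as in [7]. We use the theorem of Preiss and of Assouad and Quentin de Gromard, stated in [8, Theorem 1.1]: in such a space, averages of an integrable function over shrinking open balls converge to its value at the centre, $Q$-a.e.

Apply it to the functions $|\eta_s-b|$ with $b$ rational. For almost every $x$ in the support, the function $\psi(y)=\sum_s|\eta_s(y)-\eta_s(x)|$ then has the following property. Given $\epsilon>0$, there is $r>0$ such that $\int_B\psi\,dQ\le\epsilon Q(B)$ for all open or closed balls $B$ about $x$ of radius at most $r$. Closed balls are covered because they are decreasing limits of open ones.

For $n\ge k$, the function $\pi_n(y)=\sum_{i\le n}P(i\in N_n(x)\mid X_i=y)$ is nonincreasing in $\rho(x,y)$ and has integral $k$. Comparing the product laws of the labels, and then integrating over the level sets of $\pi_n$, gives
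$$|Ef_n(x)-\bar\ell(x)|\le\int\psi\,\pi_n\,dQ\le k\epsilon+2kP(\rho_n(x)>r).$$
Thus $Ef_n(x)\to\bar\ell(x)$ almost everywhere, and $R_n\to R$. ∎

In Lemmas 7–9, $\mathscr X=\mathbb R^d$ with an arbitrary norm. Put
$$B^\circ(x,y)=\{x\}\cup\{z:\|z-x\|<\|y-x\|\},\qquad u^\circ(x,y)=Q(B^\circ(x,y)),\qquad\gamma=5^d+1.$$
The next lemma is Stone's cone argument, in a form that allows atoms (compare [11] and the references there).

**Lemma 7.** For all $y$ and $t,v>0$,
$$Q\{x:u^\circ(x,y)\le t\}\le\gamma t,\qquad \int e^{-vu^\circ(x,y)}Q(dx)\le\gamma/v.$$

*Proof.* A volume comparison partitions the unit sphere into at most $5^d$ Borel sets, within each of which all distances are less than 1. Consider the corresponding cones with the apex $y$ removed. If $x,z$ lie in one cone and $\|z-y\|\le\|x-y\|$, the triangle inequality gives $\|z-x\|<\|x-y\|$.

Let $H$ be the part of one cone where $u^\circ(\cdot,y)\le t$. For each $x\in H$, the set $\{z\in H:\|z-y\|\le\|x-y\|\}$ lies in $B^\circ(x,y)$, so it has mass at most $t$. An increasing sequence of these sets exhausts $H$, so $Q(H)\le t$. The point $y$ itself contributes $q(y)1\{q(y)\le t\}\le t$. This proves the first bound. The second follows by integrating it against $ve^{-vt}dt$. ∎

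For $h\ge k$, let $O(x)$ be the open ball about $x$ of radius $\rho_h(x)$, which may be empty. Put $w(x)=Q(O(x))$ and $G_v=Q\{x:w(x)>v/h\}$.

**Lemma 8.** For $v>0$ and $p\ge2$, $\ \|G_v\|_p\le C\big(e^{-v/2}+\sqrt{p/h}\big)$.

*Proof.* We may assume $v<h$. Let $D(x)$ be the smallest closed ball about $x$ with mass at least $v/h$, and let $\nu(x)$ count the points $X_1,\dots,X_h$ in it. The open ball with the same radius has mass at most $v/h$. Hence $G_v\le G:=Q\{x:\nu(x)<k\}$, and $EG\le2^ke^{-v/2}$ by (5).

We use the following consequence of Marton's transportation inequality [13, Theorem 8.6]. If a function of independent variables satisfies
$$G(z')-G(z)\le\sum_ic_i(z)1\{z_i\ne z_i'\}\quad\text{for all }z,z',$$
with $c_i\ge0$, then $P(G>EG+t)\le\exp\big(-t^2/(2\sum_iEc_i^2)\big)$.

To reduce a count $\nu\ge k$ below $k$, at least $\nu-k+1\ge\nu/k$ of the counted points must be changed. So the hypothesis holds with
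$$c_i=k\int_{\{x:\,X_i\in D(x)\}}\frac{Q(dx)}{\nu(x)}.$$
The elementary bound $E(1+\mathrm{Bin}(h-1,u))^{-2}\le2/(hu)^2$ and Minkowski's inequality give
$$E[c_i^2\mid X_i=y]^{1/2}\le\frac{\sqrt2\,k}h\int\frac{1\{y\in D(x)\}}{Q(D(x))}\,Q(dx)\le\frac{\sqrt2\,k(\gamma+1)}h .$$
For the last step, $y\in D(x)$ with $x\ne y$ implies $u^\circ(x,y)\le v/h$, so Lemma 7 applies. The point $x=y$ contributes at most 1 to the integral. Thus $\sum_iEc_i^2\le C/h$, and integrating the tail bound proves the lemma. ∎

**Lemma 9.** Put $\Delta_j=E[\Delta\mid\mathcal F_j]$ and
$$S_h=\max_{2h\le n\le4h}|L_n-R_n-\Delta_{4h}|.$$
Then $\|S_h\|_p\le C\sqrt{p/h}$ for all $h\ge1$ and $p\ge2$.

*Proof.* Since $S_h\le2$, we may assume $h\ge k$ and $t:=\sqrt{p/h}\le1$. At an atom put $\hat f(a)=E[\ell(a,\mathbf s_a)\mid\mathcal F_{4h}]$, and put $\hat f=0$ elsewhere. The value $\hat f(a)$ is a function of the labels of the first visits to $a$ by time $4h$, at most $k$ of them. Let $\hat f^i$ be the same function with $Z_i$ deleted. With $W_n=\int(f_n-\hat f)\,dQ$, we have $S_h=\max_n|W_n-EW_n|$.

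For $2h\le n\le4h$ and $i\le4h$, let
$$d_n(x)=(f_n-\hat f)(x)-(f_n^i-\hat f^i)(x).$$
Suppose $B^\circ(x,X_i)$ contains $k$ observations with indices at most $2h$ and different from $i$. If $x\ne X_i$, deleting $Z_i$ changes neither $f_n(x)$ nor $\hat f(x)$. If $x=X_i$ is an atom, both brackets vanish. In either case $d(x)=0$. Moreover, $d_n(x)$ can jump only when $n=i$ or $n\in N^i_n(x)$. Hence, for $Q$-almost all $x$,
$$\max_n|d_n(x)|\le2I^i_{2h}(B^\circ(x,X_i)),\qquad\|d(x)\|_V\le4I^i_{2h}(B^\circ(x,X_i))\,(1+M^i_{2h}(x)). \tag{8}$$

1° *The mean.* By (8), Minkowski's inequality and Lemmas 4 and 7, $E\|W-W^i\|_V^2\le C/h^2$. Lemma 3 gives $ES_h\le C/\sqrt h$.

2° *The first $h$ observations.* For $i\le h$, the indicator in (8) only increases if we count just the observations with indices in $(h,2h]$. By (5) and Lemma 7,
$$E\big[\max_n|W_n-W^i_n|\;\big|\;\mathcal F_h\big]\le C/h$$
for every value of the first $h$ observations. So changing one of them changes $E[S_h\mid\mathcal F_h]$ by at most $C/h$. The bounded differences inequality yields
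$$\|E[S_h\mid\mathcal F_h]-ES_h\|_p\le Ct.$$

3° *The remaining observations.* Condition on $\mathcal F_h$, and put
$$K=t^{-1/2},\qquad H=\{x:w(x)\le K/h\},\qquad S'=\max_n\Big|\int_H(f_n-\hat f)\,dQ-EW_n\Big|.$$
Then $|S_h-S'|\le G_K$, and $\|G_K\|_p\le Ct$ by Lemma 8.

For $i>h$, deleting $Z_i$ has no effect at $x$ unless $X_i\in O(x)$. Put $\phi(y)=Q\{x\in H:y\in O(x)\}$. The martingale differences of $S'$ for $h<i\le4h$ are therefore bounded in absolute value by $2\phi(X_i)+2\int\phi\,dQ$. They are at most $4\sup\phi$, and their conditional variances are at most $16\int\phi^2dQ$. Bernstein's inequality for martingales gives
$$E\big[\,|S'-E[S'\mid\mathcal F_h]|^p\,\big|\,\mathcal F_h\big]^{1/p}\le C\Big(ph\int\phi^2dQ\Big)^{1/2}+Cp\sup\phi. \tag{9}$$

If $y\in O(x)$, then $u^\circ(x,y)\le w(x)$. Lemma 7 therefore gives $p\sup\phi\le p\gamma K/h\le\gamma t$. Ordering pairs of points by their values of $w$, it also gives
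$$\phi(y)^2\le2\gamma\int_H1\{y\in O(x)\}\,w(x)\,Q(dx).$$
Consequently
$$\int\phi^2dQ\le2\gamma\int_Hw^2dQ\le\frac{4\gamma}{h^2}\int_0^KvG_v\,dv .$$
By Lemma 8, the last integral has $L^p$ norm at most $C(1+K^2t)\le C$. So the right side of (9) has $L^p$ norm at most $Ct$, and
$$\|S_h-E[S_h\mid\mathcal F_h]\|_p\le Ct.$$
Adding the bounds from 1°, 2° and 3° proves the lemma. ∎

**Proof of Theorem 1.** (a) Let $A_1$ be the set of atoms and $A_2$ its complement. By bounded convergence, $L_n(A_1)-EL_n(A_1)\to\Delta$ a.s. and in $L^2$. By the Efron–Stein inequality,
$$\operatorname{Var}L_n(A_2)\le\sum_{i\le n}E\,Q\{x\in A_2:i\in N_n(x)\}^2=\int_{A_2}\!\int_{A_2}E|N_n(x)\cap N_n(x')|\,Q(dx)\,Q(dx').$$
The diagonal of $A_2\times A_2$ is null, and the lists of two distinct support points are a.s. eventually disjoint. The intersection has at most $k$ elements, so the variance tends to zero. This proves the $L^2$ convergence. The remaining assertions follow from Lemma 1 and the boundedness of $L_n$.

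(b) Apply Lemma 3 conditionally on $\mathcal F_m$ to $(L_n(A))_{n\le N}$. Take expectations, use Lemma 5, and let $N\to\infty$.

(c) If $J_0(A)<\infty$, then $J_m(A)\to0$ by dominated convergence. By Lemma 2, for every $m$, a.s.
$$\limsup_n|L_n(A)-EL_n(A)-\Delta(A)|\le\sup_n\big|L_n(A)-E[L_n(A)\mid\mathcal F_m]\big|+\big|E[\Delta(A)\mid\mathcal F_m]-\Delta(A)\big|.$$
As $m\to\infty$, the right side tends to zero in $L^2$, by (b) and martingale convergence. So the left side vanishes a.s.

Since $J_0$ is monotone in $A$, we can partition almost all of $\mathscr X$ into countably many such sets. The term belonging to $A$ is bounded by $2Q(A)$, so we may sum over the partition. ∎

**Proof of Corollary 1.** Lemma 6 and Theorem 1(c) give 1 ⇒ 2. Lemma 1 gives 2 ⇒ 3, and 3 ⇒ 4 is immediate.

Suppose 1 fails. By [8, Theorem 1.3], there is a law with deterministic binary labels for which the expected 1-NN error does not tend to zero. By exchangeability, this expectation is the same for uniform random tie-breaking and for tie-breaking by index. The law satisfies (3) and has $R=0$, so 4 fails. ∎

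**Proof of Theorem 2.** The time $n=4h$ occurs in both $S_h$ and $S_{2h}$. Hence $|\Delta_{8h}-\Delta_{4h}|\le S_h+S_{2h}$. Since $\Delta_j\to\Delta$ a.s., telescoping gives
$$\sup_{n\ge2h}|L_n-R_n-\Delta|\le2\sum_{l\ge0}S_{2^lh}.$$
Take $h=\lfloor m/2\rfloor$. By Lemma 9, the supremum over $n\ge m$ has $L^p$ norm at most $C\sqrt{p/m}$ for all $p\ge2$. For $m=1$ the same bound is trivial. This moment growth is equivalent to the stated sub-Gaussian bound. ∎

**Proof of Corollary 2.** For the first assertion, apply Theorem 2 with $m=2^l$ and $t^2=2\log l/(cm)$, and use the Borel–Cantelli lemma.

The cones in Lemma 7 show that $\mathbb R^d$ has finite Nagata dimension. So $R_n\to R$ by Lemma 6. Under (3) we have $\Delta=0$, and Theorem 2 gives the exponential decay. This implies almost sure convergence, hence convergence in probability, which implies (3) by Theorem 1(a). ∎

**Proof of Theorem 3.** We use light clusters, called hubs, that are close to many mutually distant points. This device comes from Preiss's counterexamples to differentiation (see [8]). Here each level has a long succession of hubs, so that the labels in use are redrawn many times.

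*The space.* For $r\ge1$, let $\Sigma_r$ consist of hubs $1,\dots,K_r$ and $\Lambda_r\ge2$ further letters, called leaves. Give the hubs positive weights of total at most $2^{-r}$, and divide the remaining weight equally among the leaves. The parameters are chosen below. Let $Q$ be the product measure on $\prod_r\Sigma_r$. It is nonatomic, because every letter has weight at most $1/2$. Write $[\alpha]$ for the cylinder of a word $\alpha$.

Choose unit vectors $(v_b)_{b\in\Sigma_r}$ such that $\langle v_j,v_e\rangle=j\epsilon_r$ for every hub $j$ and leaf $e$, and all other distinct pairs are orthogonal. Such vectors exist for small $\epsilon_r>0$, because the Gram matrix is then close to the identity. We also require $K_r\epsilon_r\le1/2$.

For every word $\alpha$ of length $r-1$, place a copy $(v^\alpha_b)$ of this system in $\ell^2$, using mutually orthogonal subspaces for all words. Identify a sequence $x$ with $\sum_r2^{-r}v_{x_r}^{x_1\dots x_{r-1}}$. If $x$ and $y$ first differ at level $r$, then
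$$\|x-y\|^2=4^{-r}\big(\tfrac83-2\langle v_{x_r},v_{y_r}\rangle\big)\in4^{-r}\big[\tfrac53,\tfrac83\big]. \tag{10}$$
So the image is compact, and a longer common prefix always means a smaller distance.

*The parameters.* Suppose the earlier levels are fixed, and there are $N$ words of length $r-1$. Choose $K_r$ with $(1-3^{-kN})^{K_r}\le2^{-r}$. Put $\zeta=2^{-r}/K_r$, and choose $b_r\in(0,\zeta]$ with $t\kappa(t)\le\zeta$ for $t\le b_r$.

Starting from $n_0=r$, make the following choices for $j=1,\dots,K_r$ in turn.

- Give hub $j$ a positive weight at most $\min(b_r,\zeta/n_{j-1})$.
- Choose $n_j>n_{j-1}$ so that, with probability at least $1-\zeta$, each of the $N$ cylinders $[\alpha j]$ contains at least $k$ of the first $n_j$ observations.

Finally take $\Lambda_r\ge2^rn_{K_r}$.

*Oscillation.* With probability at least $1-2^{1-r}$, the following holds for every $j$. At time $n_j$, each $[\alpha j]$ contains at least $k$ observations, and no $[\alpha j']$ with $j'>j$ contains any.

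On this event, let $x$ lie in a leaf cylinder $[\alpha e]$ that is unvisited at time $n_j$. By (10), $N_{n_j}(x)$ consists of the first $k$ visits to $[\alpha j]$. All other points $x$ have total mass at most $2^{-r}+n_j/\Lambda_r\le2^{1-r}$.

The labels of the first $k$ visits to the cylinders $[\alpha j]$ are iid. By the choice of $K_r$, with probability at least $1-2^{1-r}$ there is a hub $j$ whose $kN$ labels are all 0, and a hub $j'$ whose $kN$ labels are all 1. When both events occur,
$$L_{n_j}\le\tfrac13+2^{1-r},\qquad L_{n_{j'}}\ge\tfrac23-2^{1-r}.$$
Since $1/3\le L_n\le2/3$ for $n\ge k$, the Borel–Cantelli lemma gives the stated lower and upper limits. On the other hand, $R_n=R$ for $n\ge k$ and $\Delta=0$. Hence $L_n\to R$ in probability by Theorem 1(a).

*The integral.* Fix $y$. Let $x\ne y$ first differ from $y$ at level $r$, after the common prefix $\alpha$. Call $x$ special if $x_r$ is a leaf and $y_r$ is a hub, and ordinary otherwise. We have
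$$\iint\kappa(U)\,Q(dx)\,Q(dx')=\int_0^\infty Q\{x:\kappa(u(x,y))>v\}^2dv .$$
Up to a factor 2, it therefore suffices to treat pairs that are both ordinary and pairs that are both special.

For ordinary $x$, the ball defining $u(x,y)$ contains all leaf cylinders $[\alpha e]$, so $u(x,y)\ge Q[\alpha]/2$. Thus the ordinary points with $u(x,y)\le t$ lie in the largest cylinder about $y$ of mass at most $2t$. As in (4), ordinary pairs contribute at most
$$\sup_{t\le1}t\kappa(t)\cdot\int_0^\infty\min(2t,1)^2\,t^{-2}dt<\infty .$$

For a special pair, let $r$ be the smaller of its two levels, and let $[\alpha j]$ be the level-$r$ cylinder containing $y$. Both points lie in $[\alpha]$, and $U\ge Q[\alpha j]$. After integration in $y$, special pairs contribute at most
$$\sum_r\sum_\alpha\sum_{j\le K_r}Q[\alpha]^2\,Q[\alpha j]\,\kappa(Q[\alpha j])\le\sum_r2^{-r}<\infty .$$
This proves Theorem 3. ∎

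## References

[1] Chen Gui-jing and Kong Fan-chao, Sufficient and necessary condition for convergence of conditional error probability in NN-pattern discrimination, *J. Math. Res. Exposition*, 1986, No. 1.

[2] Cover, T. M. and Hart, P. E., Nearest neighbor pattern classification, *IEEE Trans. Inform. Theory* 13 (1967), 21–27.

[3] Devroye, L., On the asymptotic probability of error in nonparametric discrimination, *Ann. Statist.* 9 (1981), 1320–1327.

[4] Wagner, T. J., Convergence of the nearest neighbor rule, *IEEE Trans. Inform. Theory* 17 (1971), 566–571.

[5] Fritz, J., Distribution-free exponential error bound for nearest neighbor pattern classification, *IEEE Trans. Inform. Theory* 21 (1975), 552–557.

[6] Bai, Z. D., *Exponential bound for error probability in NN-discrimination*, Technical Report 85-15, Center for Multivariate Analysis, University of Pittsburgh, 1985.

[7] Cesari, T. and Colomboni, R., A nearest neighbor characterization of Lebesgue points in metric measure spaces, arXiv:2007.03937.

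[8] Pestov, V. G., Universal consistency of the k-NN rule in metric spaces and Nagata dimension. III, arXiv:2512.17058.

[9] Devroye, L., Györfi, L., Krzyżak, A. and Lugosi, G., On the strong universal consistency of nearest neighbor regression function estimates, *Ann. Statist.* 22 (1994), 1371–1385.

[10] Kumari, S. and Pestov, V. G., Universal consistency of the k-NN rule in metric spaces and Nagata dimension. II, arXiv:2305.17282.

[11] Györfi, L., Pestov, V. G., Walk, H. and Weiss, R., On k-nearest-neighbor regression in metric spaces, arXiv:2610.41896.

[12] Ivanisvili, P., van Handel, R. and Volberg, A., Rademacher type and Enflo type coincide, *Ann. of Math.* 192 (2020), 665–678.

[13] Boucheron, S., Lugosi, G. and Massart, P., *Concentration Inequalities: A Nonasymptotic Theory of Independence*, Oxford University Press, 2013.
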